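# Cross-Task Learning Needs Bandwidth: A Sharp Scaling Law for In-Context Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

When tasks come from a family of low covering dimension, a pretrained Transformer can learn a new task in context at a dimension-free rate. Such a task is specified by $O(\log n)$ bits, so one might expect the same of state-space models, linear attention and their hybrids. We show that this fails once the labels are noisy, and we determine the cost. An architecture has *bandwidth* $S$ if every dyadic block of the context exchanges at most $S$ bits with the rest of the network. Depth, direction of information flow, token-wise computation and parameter count are unrestricted. For $\alpha$-Hölder task families of dimension $d_f$ on input domains of dimension $d_x$, the minimax risk with $n$ examples, noise level $\sigma$ and $S\ge\log^5 n$ is, up to logarithmic factors,
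$$\frac1n+\min\left\{\frac{\sigma^2}{S},\ \Big(\frac{\sigma^2}{nS}\Big)^{\frac{2}{2+d_*}}\right\},\qquad d_*=\min\Big\{d_f,\frac{d_x}{\alpha}\Big\}.$$
The lower bound holds with unlimited pretraining, even if every position knows the query. A single left-to-right pass that keeps a token cache or running sums attains it. At constant noise and $d_*\ge2$, the rate $1/n$ therefore requires nearly linear bandwidth. The main ingredient is a tight memory–sample lower bound that survives arbitrary two-way interaction.

## 1 Introduction

In-context learning (ICL) lets a pretrained model solve a new regression problem from the examples in its prompt [2, 3]. If only smoothness is assumed, the best error with $n$ noisy examples is the classical $n^{-2\alpha/(2\alpha+d_x)}$, and Transformers attain it [4, 5]. Shi, Lai, Cloninger and Liao [1] showed that structure shared across tasks removes this curse of dimensionality. They assume that the task family has covering numbers $O(r^{-d_f})$. Their Transformer stores a cover in its weights and uses the prompt to locate the task in that cover. With noiseless labels and enough pretraining, its risk is $\widetilde O(n^{-1/3})$.

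That network has embedding dimension $d+2n+9$, and it brings the whole context into single columns. It is natural to suspect that this is an artifact of the construction. An element of the cover has an index of $O(d_f\log n)$ bits, and trained models appear to summarize their prompts in compact task vectors [6]. If such a summary could be computed with little information flow, then linear attention [7], state-space models [8] and windowed hybrids [9] would benefit from cross-task structure as much as full attention does. We study two questions.

- **Q1:** *How much information must move along the context for shared task structure to give a dimension-free rate?*
- **Q2:** *With less than that, what is the best possible rate, and which mechanism attains it?*

Table 1 gives the answers.

**Table 1.** Minimax risk up to logarithmic factors, for constant noise and $d_*>2$.

| Bandwidth | Risk | An optimal mechanism |
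|---|---|---|
| $S\le n^{2/d_*}$ | $(nS)^{-2/(2+d_*)}$ | running sums, as in linear attention |
| $n^{2/d_*}\le S\le n$ | $1/S$ | a cache of about $S$ tokens |
| $S\ge n$ | $1/n$ | the whole context |

The difficulty is the lower bound. Cutting the context in two proves nothing, because either half can identify the task and report it in $O(\log n)$ bits. Counting total communication also fails, because it is enough to gather a moderate number of tokens in one place. The proof must use the bottlenecks at all scales together, while messages cross each of them in both directions.

The paper makes three contributions.

1. **A sharp bandwidth–context law.** Theorem 1 determines the minimax risk under the covering assumptions of [1], for every noise level $\sigma\in[0,1]$. The lower bound covers deep, bidirectional, looped and hierarchical architectures.

2. **A memory–sample bound under arbitrary interaction.** Suppose each sample is a random coordinate of one of $K$ random codewords, observed with bias $\gamma$. Theorem 2 shows that learning anything about the codeword requires $S=\widetilde\Omega(\gamma^{-2})$ or $nS=\widetilde\Omega(K\gamma^{-2})$. Both thresholds are tight.

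3. **Attainment by pretraining.** Theorem 3 shows that empirical risk minimization on polynomially many prompts reaches the same rate without knowing the task family or the input distribution.

Section 2 defines the model and Section 3 states the results. Section 4 compares them with earlier work. Section 5 proves the theorems from six lemmas, whose proofs are in Appendices A and B.

**Notation.** We write $[N]=\{1,\dots,N\}$, $u_+=\max\{u,0\}$ and $\operatorname{clip}_b(u)=\max\{-b,\min\{b,u\}\}$. Total variation distance is $\mathrm{TV}$, and $P_U$ is the orthogonal projection onto $U$. The symbols $\widetilde O$ and $\widetilde\Omega$ hide logarithmic factors.

## 2 Problem Setup and Architectures

### 2.1 In-Context Regression Problem

Let $\rho$ be a distribution on a compact set $\mathcal M_x\subset[0,1]^d$, and let $\mathcal M_f$ be a family of functions on $\mathcal M_x$. A prompt for a task $f\in\mathcal M_f$ consists of $n$ tokens $(x_t,y_t)$ and a query $x_{n+1}$, where
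$$x_1,\dots,x_{n+1}\sim\rho,\qquad y_t=f(x_t)+\sigma\xi_t,\qquad \xi_t\sim N(0,1),$$
and all inputs and noise variables are independent. The case $\sigma=0$ is the model of [1]. A learner $\mathrm T$ maps a prompt to a prediction and has risk
$$\mathcal L(\mathrm T,f)=\mathbb E\big(\mathrm T-f(x_{n+1})\big)^2 .$$

### 2.2 Architectures of Bounded Bandwidth

**Definition 1 (Bandwidth).** Place the tokens, in order, at the first $n$ leaves of a complete binary tree of depth $\lceil\log_2n\rceil$. Attach a readout node above the root. All nodes know the query and a shared random seed. A *learner* follows a fixed finite schedule. At each step a specified node sends one bit to a specified neighbor, and this bit may be any measurable function of what the sender knows. At the end the readout outputs a prediction. The learner has *bandwidth* $S$ if every edge carries at most $S$ bits in total.

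The leaves below a node form a dyadic *block*, and we identify the node with that block. Any computation in which each block exchanges at most $S$ bits with the rest of the network can be routed through the tree.

**Remark 1 (Standard layers).** With polylogarithmic precision, the usual layers have the following costs.

- A recurrent, state-space or linear-attention layer with $D$ state entries costs $\widetilde O(D)$, in either direction.
- A convolution or windowed attention layer of width $D$ and window length $w$ costs $\widetilde O(wD)$.
- Softmax attention of total width $D$ from $g$ tokens to the whole context costs $\widetilde O(gD)$, since its numerators and denominators are sums.
- Embeddings, feed-forward layers and residual connections cost nothing.

Costs add over layers and loop iterations. A full self-attention layer in which all $n$ tokens issue queries costs $\widetilde O(nD)$.

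## 3 Main Results

### 3.1 Assumptions on the Task Space and the Input Domain

We use the assumptions of [1], with the Hölder constant and the uniform bound normalized to one. The *structural constants* are $C_0\ge1$, $d_f>0$, $\alpha\in(0,1]$ and integers $1\le d_x\le d$.

**Assumption 1 (Task space).** For each $r\in(0,1]$, the family $\mathcal M_f$ contains an $r$-cover of itself in $L^2(\rho)$ with at most $C_0r^{-d_f}$ elements. Every $f\in\mathcal M_f$ satisfies $|f|\le1$ and $|f(x)-f(x')|\le\|x-x'\|_2^\alpha$.

**Assumption 2 (Input domain).** For each $r\in(0,1]$, the set $\mathcal M_x$ contains a Euclidean $r$-cover of itself with at most $C_0r^{-d_x}$ elements.

An *instance* is a triple $(\mathcal M_x,\rho,\mathcal M_f)$ satisfying both assumptions.

### 3.2 The Bandwidth–Context Scaling Law

Set $d_*=\min\{d_f,d_x/\alpha\}$ and
$$\mathcal R(n,S,\sigma)=\frac1n+\min\left\{\frac{\sigma^2}{S},\ \Big(\frac{\sigma^2}{nS}\Big)^{\frac{2}{2+d_*}}\right\}.\tag{1}$$

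**Theorem 1 (Minimax risk).** There is a constant $C$, depending only on the structural constants, such that the following hold for all $n\ge C$ and $\sigma\in[0,1]$.

(i) For every $S\ge1$ there are an instance and a distribution $\rho_f$ on $\mathcal M_f$ such that every learner of bandwidth $S$ satisfies
$$\mathbb E_{f\sim\rho_f}\mathcal L(\mathrm T,f)\ge \mathcal R(n,S,\sigma)/\log^Cn .$$

(ii) For every $S\ge\log^5n$ and every instance, some learner of bandwidth $S$ satisfies
$$\sup_{f\in\mathcal M_f}\mathcal L(\mathrm T,f)\le \mathcal R(n,S,\sigma)\log^Cn .$$
It reads the context once, from left to right, and uses the query only at the readout.

The learner in (i) may depend on the instance and on $\rho_f$, so no amount of pretraining avoids the bound. We draw four consequences, the first two at constant noise.

**Dimension-free rates need polynomial bandwidth.** Risk $\widetilde O(1/n)$ requires $S=\widetilde\Omega(n^{\min\{1,d_*/2\}})$. A rate $n^{-c}$ that holds in every dimension requires $S=\widetilde\Omega(n^c)$. A short task vector exists, but it cannot be computed through narrow connections.

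**A small state can erase the benefit of pretraining.** For polylogarithmic $S$ the risk is $n^{-2/(2+d_*)}$ up to logarithms. When $d_f\ge d_x/\alpha$, this is the single-task rate $n^{-2\alpha/(2\alpha+d_x)}$.

**Two simple mechanisms suffice.** At equal bandwidth, extra depth, backward passes and rereading cannot improve the minimax exponent over the better of a cache and a set of running sums.

**The obstruction comes from noise.** For $\sigma=0$, polylogarithmic bandwidth already gives $\widetilde O(1/n)$. For $d_*\ge2$, the bandwidth needed for this rate grows like $n\sigma^2$.

### 3.3 An Interactive Memory–Sample Lower Bound

The lower bound rests on a discrete problem. Tokens are pairs $z=(a,s)\in\mathcal Z=[K]\times\{\pm1\}$ with *input* $a$ and *label* $s$, and there is no query. Let $P_0$ be uniform on $\mathcal Z$. For $\theta\in\{\pm1\}^K$ let
$$P_\theta(a,s)=\frac{1+\gamma s\theta_a}{2K}.$$
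Write $P^{\mathrm T}_\theta$ and $P^{\mathrm T}_0$ for the laws of the output of $\mathrm T$ on $n$ independent tokens.

**Theorem 2 (Random codewords are invisible).** There is an absolute constant $C$ with the following property. Let $n\ge C$ and $K$ be powers of two with $8\le K\le n/2$. Let $S\ge1$ and $1/n\le\gamma\le1$. Let $\Theta$ be a list of $K$ independent uniform elements of $\{\pm1\}^K$. With probability at least $1/2$ over $\Theta$, every learner of bandwidth $S$ satisfies
$$\frac1K\sum_{\theta\in\Theta}\mathrm{TV}\big(P^{\mathrm T}_\theta,P^{\mathrm T}_0\big)\le(\log_2n)^C\sqrt{\frac{nS\gamma^2}{K}} .\tag{2}$$

The learner may depend on $\Theta$. Shorter contexts can be padded with ignored tokens, so for general $n$ the bound is $\widetilde O\big(\gamma\sqrt{S(1+n/K)}\big)$. Both terms are needed. One can decode by storing $\widetilde O(\gamma^{-2})$ tokens, or by testing about $S$ codewords at a time on $\widetilde O(\gamma^{-2})$ fresh tokens.

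### 3.4 Generalization Across Tasks

**Theorem 3 (Pretraining).** There is a constant $C$, depending only on the structural constants, with the following property. For $n\ge C$, $S\ge\log^5n$ and $\sigma\in[0,1]$ there is a finite class of learners of bandwidth $S$, independent of the instance. For every instance and every $\rho_f$, the minimizer $\widehat{\mathrm T}$ of the empirical squared loss over this class, on $\Gamma\ge n^C$ independent prompts with labeled queries, satisfies
$$\mathbb E\,\mathbb E_{f\sim\rho_f}\mathcal L(\widehat{\mathrm T},f)\le\mathcal R(n,S,\sigma)\log^Cn .$$

We do not optimize the exponent in $\Gamma$.

## 4 Related Work and Discussion

**Statistical perspectives.** Minimax analyses of nonparametric ICL [4, 5] place no limit on information flow. Neither does the cross-task analysis of [1], from which we take the assumptions and the use of a task cover. Theorem 1 adds this resource, and shows that the intrinsic dimensions return to the context exponent when it is scarce.

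**Architectural perspectives.** Separations between attention and recurrence are known for tasks such as sparse averaging, copying, recall and composition [9, 10, 11, 12]. They typically use inputs designed so that much information must cross one cut. Arda, Cayci and Eryilmaz [13] prove state lower bounds for ICL within a class of selective state-space models. In our problem the examples are independent, no single cut is a bottleneck, and the update rules are arbitrary.

**Memory–sample perspectives.** The closest technical work concerns streaming, beginning with Raz [14]. A $q$-pass algorithm with $s$ bits of memory has bandwidth $O(qs)$. Table 2 restates the relevant bounds for $K$ candidates and bias $\gamma$.

**Table 2.** Necessary conditions for learning.

| Work | Access to the data | Condition |
|---|---|---|
| **This work** | arbitrary two-way protocol | $S=\widetilde\Omega(\gamma^{-2})$ or $nS=\widetilde\Omega(K\gamma^{-2})$ |
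| Dagan and Shamir [15] | several forward passes | $nS=\widetilde\Omega(K\gamma^{-2})$, provided $\gamma=\widetilde O(K^{-3})$ |
| Garg, Kothari, Liu and Raz [16] | one pass | $S=\Omega(\gamma^{-1}\log^2K)$ or $n=K^{\Omega(1)}$ |
| Recent preprints [17, 18] | one pass | $S=\Omega(\gamma^{-2}\log^2K)$ or $n=K^{\Omega(1)}$ |
| Lyu, Tal, Wu and Yang [19] | constantly many passes | $S=\Omega(\log^2K)$ or $n=K^{\Omega(1)}$ |

These results apply to explicit families such as parities, and [17, 18] are sharp in the logarithmic factors of the memory. Theorem 2 uses a random family and loses logarithms. In exchange it gives the exact sample exponent, and it allows any number of passes in either direction with unlimited storage at each position. At constant noise, the restriction in [15] corresponds to $d_*\le1/3$. We know of no earlier bound with the $\gamma^{-2}$ threshold for two-way protocols.

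**Origins of the techniques.** Decomposing a network recursively along narrow cuts goes back to Impagliazzo, Nisan and Wigderson [20]. Lovett and Zhang [21] use many scales to prove streaming bounds. Revealing coordinates until the rest look nearly uniform is the idea behind presampling and lifting [22, 23]. The distributions $P_\theta$ are Paninski's [24], and the passage to Gaussian labels is a rejection-kernel argument as in [25]. Lemma 7 is a version of the Maurey sampling argument of [26, 27]. The upper bound combines halving [28], median-of-means tournaments [29] and random projections [30]. The new step is to reveal tokens on all levels of the tree at once, and to turn their likelihood into a bounded martingale. Errors from interacting blocks are then orthogonal.

## 5 Proof of Main Results

### 5.1 Transcript Analysis and Proof of Theorem 2

We approximate the likelihood ratio of a block's transcript by the likelihood of $\widetilde O(S)$ tokens that the transcript has in effect revealed. This factor stays close to one because $S\gamma^2$ is small. It averages out when those tokens are not passed further up the tree. The approximation errors add in squares.

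#### 5.1.1 Lemmas on Codes and Transcripts

Fix the seed, so that the learner is deterministic. Put
$$\ell=\log_2n,\qquad \eta=\frac{\gamma^2S}{K},\qquad \beta=\frac1\ell,\qquad H=30\ell,\qquad k=25S\ell .$$
In this subsection and in Appendix A, $n$ is large and $A\lesssim B$ means $A\le\ell^CB$ for an absolute constant $C$. We may assume $n\eta\le\ell^{-12}$, since otherwise (2) is trivial. Then
$$\gamma^2S\le\ell^{-12},\qquad S\le n^2,\qquad \eta\ge n^{-3}.\tag{3}$$
Probabilities and expectations over tokens are taken under $P_0^{\otimes n}$. We write $\|h\|_\Theta^2=K^{-1}\sum_{\theta\in\Theta}h(\theta)^2$ and $\|X\|^2=\mathbb E\|X\|_\Theta^2$.

For a multiset $G$ of tokens, let $G(a)$ be the number with input $a$, and let $\operatorname{col}(G)=\sum_a\binom{G(a)}2$. Call $G$ *regular* if $|G|\le2k$ and $\max_aG(a)\le\ell$. A regular $G$ has $\operatorname{col}(G)\le k\ell\le1/(2\gamma^2)$. Define
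$$\chi_G(\theta)=\sum_{(a,s)\in G}\log(1+\gamma s\theta_a),\qquad \phi_G=\exp(\operatorname{clip}_\beta\chi_G),$$
$$b_G=30\gamma\ell\sqrt{|G|},\qquad \zeta_G=(|\chi_G|-b_G)_+ .$$
By (3), $b_G\le\ell^{-4}$ for regular $G$.

**Lemma 1 (Random code).** With probability at least $1/2$, the list $\Theta$ has both of the following properties.

(a) Every regular $G$ satisfies $\|\zeta_G\|_\Theta\lesssim\gamma|G|/\sqrt K$.

(b) Every finite nonnegative measure $\nu$ on regular multisets, with intensity $\bar\nu(a)=\int G(a)\,d\nu(G)$, satisfies
$$\Big\|\int(\phi_G-1)\,d\nu(G)\Big\|_\Theta\lesssim\gamma\|\bar\nu\|_2+\gamma^2\int\operatorname{col}\,d\nu .$$

Fix such a list. For a block $I$, let $z_I$ be its tokens and let $I_1,I_2$ be its children. Let $V_I$ be the sequence of bits on the edge above $I$, and put
$$L_I(\theta)=\mathbb E\Big[\prod_{t\in I}(1+\gamma s_t\theta_{a_t})\,\Big|\,V_I\Big].$$
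Let $\mathcal U_I$ be the linear space of mean-zero functions of $V_I$ whose Doob martingale along the bits of $V_I$ changes only at upward bits.

**Lemma 2 (Transcript martingales).** For every deterministic learner:

(a) $L_I-1\in\mathcal U_I$, and $L_I=\mathbb E[L_{I_1}L_{I_2}\mid V_I]$ if $|I|>1$.

(b) If $X_1\in\mathcal U_{I_1}$ and $X_2\in\mathcal U_{I_2}$, then $\mathbb EX_1X_2=0$. The conditional expectations of $X_1$, $X_2$ and $X_1X_2$ given $V_I$ lie in $\mathcal U_I$.

We next add messages that serve only the analysis and do not change the output. Go through the blocks with $|I|\le K$, from the largest to the smallest. Immediately after each upward bit currently scheduled on the edge above $I$, insert an *audit* of $I$.

An audit consists of $2K|I|$ sweeps through all pairs $(t,z)\in I\times\mathcal Z$. For each pair, the parent of $I$ sends one bit down to leaf $t$, saying whether it *asks*. The leaf sends back one bit, which equals $1$ exactly when it was asked and $z_t=z$.

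Position $t$ is *exposed in $I$* once a reply $1$ from leaf $t$ has crossed the edge above $I$, in an audit of $I$ or of a larger block. The parent asks exactly when $t$ is not exposed in $I$ and
$$\mathbb P(z_t=z\mid\text{the bits of }V_I\text{ so far})>H/(2K).$$

A *round* of $I$ is one of these upward bits together with the audit that follows it. Rounds of sibling blocks do not overlap. From now on $V_I$, $L_I$ and $\mathcal U_I$ refer to the enlarged protocol. Let $F_I$ be the final set of positions exposed in $I$, identified with the multiset of their tokens. It is a function of $V_I$, and $F_I\subset F_{I_1}\cup F_{I_2}$.

**Lemma 3 (Audits).** For blocks with $|I|\le K$:

(a) At every time outside the rounds of $I$, and for every $a$, the conditional expected number of unexposed positions of $I$ with input $a$ is at most $H|I|/K$.

(b) There is an event $\mathcal E$ of probability at least $1-n^{-10}$ on which, for all these blocks, $|F_I|\le k$ and no input occurs more than $\ell$ times in $I$.

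(c) If $|I|>1$, then $\mathbb E\operatorname{col}(F_{I_1}\cup F_{I_2})\lesssim S|I|/K$.

**Lemma 4 (Surrogate likelihoods).** There are functions $\Psi_I(\theta)$ of $V_I$ such that
$$\Psi_I-1\in\mathcal U_I,\qquad|\Psi_I-1|\le4\beta,\qquad\Psi_I=1\ \text{ if }|I|>K,$$
and the following holds. Put $\Delta_I=L_I-\Psi_I$ at leaves, and $\Delta_I=\mathbb E[\Psi_{I_1}\Psi_{I_2}\mid V_I]-\Psi_I$ at other blocks. Then $\|\Delta_I\|^2\lesssim|I|\eta$ for every $I$.

#### 5.1.2 Proof of Theorem 2

We abbreviate the subscripts $I_1,I_2$ to $1,2$.

**Step 1: The linear part of the error.** Define $B_I=\Delta_I$ at leaves, and otherwise
$$B_I=\Delta_I+\mathbb E[\Psi_2B_1+\Psi_1B_2\mid V_I].$$
By Lemma 2 and induction, $B_I\in\mathcal U_I$ and $\mathbb EB_1B_2=0$. Hence
$$\|\Psi_2B_1+\Psi_1B_2\|\le\|B_1+B_2\|+4\beta(\|B_1\|+\|B_2\|)\le(1+6\beta)\big(\|B_1\|^2+\|B_2\|^2\big)^{1/2}.$$
Let $\mathsf b_j^2=\sum_{|I|=2^j}\|B_I\|^2$. Minkowski's inequality gives
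$$\mathsf b_{j+1}\le(1+6\beta)\mathsf b_j+\Big(\sum_{|I|=2^{j+1}}\|\Delta_I\|^2\Big)^{1/2}.$$
Since $(1+6\beta)^\ell\le e^6$, Lemma 4 yields $\mathsf b_j\lesssim\sqrt{n\eta}$ for all $j\le\ell$.

**Step 2: The nonlinear remainder.** Put $R_I=(\Psi_I+B_I-L_I)_+$, which vanishes at leaves. For the children of $I$ set
$$D_i=\max\{\min(B_i,\beta)-R_i,\ -\Psi_i\}.$$
Then
$$0\le\Psi_i+D_i\le L_i,\qquad D_i\ge B_i-B_i^2/\beta-R_i,\qquad -|B_i|-R_i\le D_i\le\min(|B_i|,\beta).$$
The last two inequalities give $D_1D_2\ge-|B_1B_2|-\beta(R_1+R_2)$. Expanding $(\Psi_1+D_1)(\Psi_2+D_2)$, we obtain
$$L_1L_2\ge\Psi_1\Psi_2+\Psi_2B_1+\Psi_1B_2-(1+5\beta)(R_1+R_2)-\frac3\beta(B_1^2+B_2^2).$$
Given $V_I$, the left side has mean $L_I$, and the first three terms on the right have total mean $\Psi_I+B_I$. Therefore
$$\mathbb ER_I\le(1+5\beta)\,\mathbb E(R_1+R_2)+\frac3\beta\,\mathbb E(B_1^2+B_2^2).$$
Let $\mathsf r_j$ be the average over $\Theta$ of $\sum_{|I|=2^j}\mathbb ER_I$. Then $\mathsf r_0=0$ and $\mathsf r_{j+1}\le(1+5\beta)\mathsf r_j+3\mathsf b_j^2/\beta$. Hence $\mathsf r_\ell\lesssim n\eta$.

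**Step 3: The root.** For $I=[n]$ we have $\Psi_I=1$. The output is a function of $V_I$, whose likelihood ratio is $L_I$. Thus
$$\mathrm{TV}(P^{\mathrm T}_\theta,P^{\mathrm T}_0)\le\mathbb E(1-L_I)_+\le\mathbb E|B_I|+\mathbb ER_I .$$
The average over $\Theta$ is at most $\mathsf b_\ell+\mathsf r_\ell\lesssim\sqrt{n\eta}$. Averaging over the seed proves (2). ∎

### 5.2 Estimation Tools and Proof of Theorem 1

#### 5.2.1 Estimation Lemmas

Let $\mathcal H\subset\mathcal M_f$ be an $n^{-3}$-cover with $\log|\mathcal H|=O(\log n)$. In this subsection $f\in\mathcal H$, $\sigma\ge n^{-1/2}$ and $\tau=\sigma\log n$. To *store* a token, we move its input to an $n^{-10/\alpha}$-cover of $\mathcal M_x$, and we clip its label to $[-n,n]$ and round it to precision $n^{-10}$. This takes $O(\log n)$ bits.

**Lemma 5 (Pilot estimate).** One pass over the first $\lfloor n/2\rfloor$ tokens, with $O(\log^2n)$ bits of state, determines a function $g$ with $|g|\le1$ and Hölder constant $1$. With probability $1-O(1/n)$ it satisfies $\rho(|g-f|>3\tau)=O(n^{-1}\log^2n)$.

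Given $g$, define
$$\bar y=\operatorname{clip}_{4\tau}(y-g(x)),\qquad\psi(u)=\mathbb E\operatorname{clip}_{4\tau}(u+\sigma\xi),\qquad r_h=\psi\circ(h-g).$$
Fresh tokens satisfy $\mathbb E[\bar y\mid x]=r_f(x)$. Norms of functions of $x$ are taken in $L^2(\rho)$.

**Lemma 6 (Selection).** Fix a closed subspace $U\subset L^2(\rho)$ and $J=\lceil4\log(n|\mathcal H|)\rceil$ groups of $w$ fresh tokens. For each pair $h,h'\in\mathcal H$ with $\|P_U(r_h-r_{h'})\|>26\tau/\sqrt w$, let $e_{hh'}$ be the unit vector along $P_U(r_h-r_{h'})$. Suppose the group averages of $\bar y\,e_{hh'}(x)$ are known to accuracy $\tau/\sqrt w$. Then one can choose $\hat h\in\mathcal H$ such that, with probability at least $1-1/n$,
$$\|P_U(r_{\hat h}-r_f)\|\le26\tau/\sqrt w .$$

#### 5.2.2 Proof of Theorem 1

**Step 1: The lower bound $1/n$.** Take two inputs $x,x'$ at distance $1/2$, with $\rho(x')=1/(2n)$. Let the tasks $0$ and $\frac12\mathbf 1_{\{x'\}}$ be equally likely. For large $n$ this is an instance. With probability at least $1/(4n)$, the query is $x'$ and no context input is. On that event the conditional risk is at least $1/16$. So the risk is at least $1/(64n)$.

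**Step 2: The hard family.** Let $\varrho$ be the minimum in (1). By Step 1 we may assume $\varrho\ge1/n$. Put $\epsilon^2=\varrho/\log^An$ for a large constant $A$, and $\gamma=\epsilon\log n/\sigma$. Let $K$ be the largest power of two with $K\le c\epsilon^{-d_*}$, for a small structural constant $c$.

Take a $d_x$-dimensional cube of diameter $1/2$ in $[0,1]^d$. It splits into $\lceil1/(2r)\rceil^{d_x}\le r^{-d_x}$ cubes of diameter at most $r$, so its finite subsets satisfy Assumption 2. Choose $K$ of its points at mutual distance at least $(2\epsilon)^{1/\alpha}$, identify them with $[K]$, and let $\rho$ be uniform on them.

Let $n'$ be the least power of two with $n'\ge\max\{n,2K\}$. For large $n$ we have $K\ge8$, $1/n'\le\gamma\le1$ and $\log n'=O(\log n)$. Take $\Theta$ from Theorem 2 with $n'$ tokens. Let $\rho_f$ be uniform over the list of tasks $f_\theta(a)=\epsilon\theta_a$, $\theta\in\Theta\cup(-\Theta)$. These tasks have Hölder constant at most $1$. The family has diameter at most $2\epsilon$ and at most $2K\le(2\epsilon)^{-d_f}$ elements, so Assumption 1 holds. Moreover,
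$$\frac{n'S\gamma^2}{K}=O(\log^2n)\Big(\frac{S\epsilon^2}{\sigma^2}+\frac{nS\epsilon^{2+d_*}}{\sigma^2}\Big)=O(\log^{2-A}n).$$
For large $A$, the right side of (2) is therefore at most $1/8$. Flipping all labels gives the same bound for $-\Theta$.

**Step 3: From binary to Gaussian labels.** Let $p_0$ be the density of $\frac12N(\epsilon,\sigma^2)+\frac12N(-\epsilon,\sigma^2)$. The density of $N(\epsilon\theta_a,\sigma^2)$ is $p_0(y)\big(1+\theta_a\tanh(\epsilon y/\sigma^2)\big)$. A leaf holding $(a,s)$ uses the seed to draw $y$ from the density
$$p_0(y)\Big(1+\frac s\gamma\operatorname{clip}_\gamma\big(\tanh(\epsilon y/\sigma^2)\big)\Big).$$
Under $P_\theta$ we have $\mathbb E[s\mid a]=\gamma\theta_a$. So the density of $y$ given $a$ agrees with the Gaussian one on $|y|\le\sigma\log n$. Since $\epsilon\le\sigma$, the simulated context is within $1/n$ in total variation of a true context for $f_\theta$.

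Fix a learner and a query $a$, and run the learner on the simulated tokens. This is a learner of bandwidth $S$ for the discrete problem. Under $P_0$, the event $\{\theta_a\mathrm T\le0\}$ has average probability at least $1/2$ over $\Theta\cup(-\Theta)$. For true contexts its average probability is therefore at least $1/2-1/8-1/n\ge1/4$. The loss on this event is at least $\epsilon^2$, which proves (i).

**Step 4: Reductions for the upper bound.** We may assume $S\le n$, and by adding noise we may assume $\sigma\ge n^{-1/2}$. These changes increase (1) by at most a constant factor. The context laws of a task and of its nearest element of $\mathcal H$ are then within $n^{-2}$ in total variation, so we may assume $f\in\mathcal H$. Predictions will lie in $[-1,1]$, so events of probability $O(1/n)$ can be ignored.

Compute $g$ by Lemma 5. The function $\psi$ is $1$-Lipschitz, $\psi(0)=0$, and $|\psi(u)-u|\le1/n$ for $|u|\le3\tau$. Hence
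$$\|g+r_f-f\|^2=\widetilde O(1/n),\qquad\|r_h-r_{h'}\|\le\|h-h'\|,$$
and each $r_h$ has Hölder constant at most $2$. We predict with $\operatorname{clip}_1(g+r_{\hat h})$, where $\hat h$ is chosen from the remaining tokens. Put $D=\lfloor S/\log^3n\rfloor$.

**Step 5: A cache.** Store $D$ tokens, and apply Lemma 6 with $U=L^2(\rho)$ and $w=\lfloor D/J\rfloor$. Since $\tau/\sqrt w\ge1/n$, each $e_{hh'}$ has supremum norm and Hölder constant $O(n)$. The stored tokens therefore give the required accuracy. We obtain $\|r_{\hat h}-r_f\|^2=\widetilde O(\sigma^2/S)$.

**Step 6: Running sums.** Let $\epsilon=(\sigma^2/(nS))^{1/(2+d_*)}$. There is a subspace $U_0$ of dimension $K_0\le C_0\epsilon^{-d_*}$ within distance $2\epsilon$ of every $r_h$. If $d_*=d_f$, take the span of the $r_h$ over an $\epsilon$-cover of $\mathcal M_f$. Otherwise take the functions that are constant on the cells of an $\epsilon^{1/\alpha}$-cover of $\mathcal M_x$.

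If $K_0\le D$, put $U=U_0$. Otherwise we use the following bound [30, Lemma 2.2]: for a fixed $v\in U_0$ and a uniformly random $D$-dimensional subspace $U\subset U_0$,
$$\mathbb P\Big(\|P_Uv\|^2<\frac D{2K_0}\|v\|^2\Big)\le e^{-D/11}.$$
By a union bound, some $U$ avoids this event for all vectors $v=P_{U_0}(r_h-r_{h'})$.

Let $\varphi$ be the vector of an orthonormal basis of $U$. Accumulate $\sum_t\bar y_t\varphi(x_t)$ over each of $J$ groups of size $w=\lfloor n/(2J)\rfloor$. Since $\mathbb E\|\varphi(x)\|_2^2\le n$, all $\|\varphi(x_t)\|_2$ are at most $n^2$ with probability at least $1-n^{-2}$. So $O(\log n)$ bits per coordinate give the accuracy required in Lemma 6. It follows that
$$\|r_{\hat h}-r_f\|^2=\widetilde O\Big(\epsilon^2+\frac{\sigma^2}{n}\Big(1+\frac{K_0}{S}\Big)\Big)=\widetilde O\Big(\epsilon^2+\frac1n\Big).$$

In both constructions the state has $O(D\log^2n)\le S/2$ bits. Each block receives one state and emits one, so the bandwidth is at most $S$. Choosing the better construction proves (ii). ∎

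### 5.3 Proof of Theorem 3

As above, assume $\sigma\ge n^{-1/2}$. Partition $[0,1]^d$ into $M=n^{O(1)}$ cubes of diameter at most $n^{-3/\alpha}$. The *signature* of an instance records:

- which cubes meet $\mathcal M_x$;
- their masses, rounded to precision $n^{-3}/M$;
- for each $h\in\mathcal H$, its value at one point of each such cube, rounded to precision $n^{-3}$.

There are $\exp(n^{O(1)})$ signatures. For each one, choose an instance $(\mathcal M_x',\rho',\mathcal M_f')$ and take its learner from Theorem 1(ii). Precede this learner by a step that replaces every input with a draw from $\rho'$ conditioned on the same cube, or with any point of $\mathcal M_x'$ if that cube has mass zero. These learners form the class.

Suppose the true instance has this signature. Every task is within $n^{-3}$ in $L^2(\rho)$ of some $h\in\mathcal H$, and $h$ agrees on each cube with some $h'\in\mathcal M_f'$ up to $O(n^{-3})$. The modified prompt is therefore within $O(n^{-2})$ in total variation of a prompt for $h'$. The two targets differ by $O(n^{-3})$ in $L^2$. So one member of the class has risk $\widetilde O(\mathcal R)$ for every task.

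Predictions are bounded and the noise is Gaussian, so differences of losses are uniformly sub-Gaussian. Minimizing the empirical risk, with a fresh seed for each prompt, adds at most $\sqrt{n^{O(1)}/\Gamma}\le1/n$ to the expected risk. ∎

## 6 Conclusion

With noisy labels, shared task structure gives a dimension-free in-context rate only to architectures that move polynomially many bits along the context. Formula (1) gives the exchange between bandwidth and context length up to logarithms, and a cache or a set of running sums attains it.

The result is a worst-case statement, and its hard family is random. The upper bound uses unrestricted token-wise maps and is not claimed to be computationally efficient. Two questions remain open here. One is whether Theorem 2 holds for explicit families such as parities. The other is how narrow a deep network with full self-attention can be, since its bandwidth is already linear in $n$.

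## Appendix A. Proofs of the Lemmas on Codes and Transcripts

The subscript $\square$ refers to a uniform $\theta\in\{\pm1\}^K$.

**Lemma 7 (Sampling a convex hull).** Let $\mathcal G$ be a finite set of functions $\{\pm1\}^K\to[-1,1]$. With probability at least $1-1/n$ over $\Theta$, every $h$ in the convex hull of $\mathcal G$ satisfies
$$\|h\|_\Theta^2\lesssim\|h\|_\square^2+\frac{\log(2|\mathcal G|)}K .$$

*Proof.* For $u\in\{1,\frac12,\dots,2^{-\ell}\}$ put $q_u=\lceil4\ell/u^2\rceil$. A binomial variable $N$ satisfies $\mathbb Ee^N\le e^{2\mathbb EN}$. So, with probability at least $1-(\ell+1)e^{-2\ell}$, every $u$ and every average $g$ of $q_u$ elements of $\mathcal G$ satisfy
$$\mathbb P_\Theta(|g|>2u)\le2\,\mathbb P_\square(|g|>2u)+\frac{q_u\log|\mathcal G|+2\ell}K .$$
Given $h$, draw the $q_u$ elements independently from its mixing weights. By Hoeffding's inequality, at each $\theta$ we have $|g-h|>u$ with probability at most $1/K$. Averaging over $g$ gives
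$$\mathbb P_\Theta(|h|>3u)\le2\,\mathbb P_\square(|h|>u)+\frac{q_u\log|\mathcal G|+2\ell+3}K .$$
Multiply by $u^2$ and sum over $u$. The claim follows from $h^2\le9n^{-2}+36\sum_uu^2\mathbf 1\{|h|>3u\}$ and $\sum_uu^2\mathbf 1\{|h|>u\}\le2h^2$. ∎

### A.1 Proof of Lemma 1

The empty multiset contributes nothing, so let $G$ be regular and nonempty.

**Step 1: Tails.** We can write
$$\chi_G=\tfrac{|G|}2\log(1-\gamma^2)+\sum_ac_a\theta_a,\qquad|c_a|\le2\gamma G(a),\qquad\sum_ac_a^2\le4\gamma^2\ell|G| .$$
With $s_G=6\gamma\sqrt{\ell|G|}$, the sub-Gaussian bound for Rademacher sums gives $\mathbb E_\square\exp(\chi_G^2/s_G^2)\le2$. Since $b_G^2=25\ell s_G^2$,
$$\mathbb P_\square(|\chi_G|>b_G)\le2e^{-25\ell},\qquad\mathbb E_\square\exp(\zeta_G^2/s_G^2)\le1+2e^{-25\ell}.\tag{4}$$
Hence $\sum_{\theta\in\Theta}\zeta_G^2>3|G|\ell s_G^2$ has probability at most $2e^{-3|G|\ell}$. There are at most $n^g$ multisets of size $g$. A union bound proves (a) with probability at least $3/4$.

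**Step 2: Means.** Put $\phi_G'=\exp(\operatorname{clip}_{b_G}\chi_G)$ and $\bar\phi_G=\mathbb E_\square\phi'_G$. The mean $\mathbb E_\square e^{\chi_G}$ is a product over inputs. The factor for $a$ differs from $1$ by at most
$$\sum_{j\ge1}\binom{G(a)}{2j}\gamma^{2j}\le2\gamma^2\binom{G(a)}2 .$$
By (4) and Cauchy–Schwarz, clipping changes the mean by at most $n^{-10}$. Thus
$$|\bar\phi_G-1|\le4\gamma^2\operatorname{col}(G)+n^{-10},\qquad|\phi_G-\phi_G'|\le2\zeta_G.\tag{5}$$

**Step 3: Fluctuations.** For each power of two $g\le4k$, apply Lemma 7 to the functions
$$\frac{\phi_G'-\bar\phi_G}{90\gamma\ell\sqrt g},\qquad G\text{ regular},\quad g/2<|G|\le g .$$
The logarithm of their number is $\lesssim g$. All these applications succeed with probability at least $3/4$.

Let $h_g$ be the $\nu$-integral of $\phi_G'-\bar\phi_G$ over this size class. The class has $\nu$-mass at most $2\|\bar\nu\|_1/g$, so
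$$\|h_g\|_\Theta\lesssim\|h_g\|_\square+\frac{\|\bar\nu\|_1}g\cdot\gamma\sqrt g\cdot\sqrt{\frac gK}.$$
The function $h_g$ has mean zero on the cube, and flipping $\theta_a$ changes it by at most $8\gamma\bar\nu(a)$. The Efron–Stein inequality gives $\|h_g\|_\square\le4\gamma\|\bar\nu\|_2$. Since $\|\bar\nu\|_1\le\sqrt K\|\bar\nu\|_2$, we obtain $\|h_g\|_\Theta\lesssim\gamma\|\bar\nu\|_2$.

Sum over $g$ and use (5). By (a), the terms $\zeta_G$ contribute $\lesssim\gamma\|\bar\nu\|_1/\sqrt K\le\gamma\|\bar\nu\|_2$, and the terms $n^{-10}$ contribute less. This proves (b). ∎

### A.2 Proof of Lemma 2

An upward bit of $V_I$ is a function of $z_I$ and the earlier bits of $V_I$. A downward bit is a function of the other tokens and the earlier bits. Hence, given a prefix of $V_I$, the vector $z_I$ is uniform on the set of values consistent with its upward bits. Downward bits do not change this law.

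In the same way, fixing the bits sent so far on the three edges at node $I$ imposes separate conditions on $z_{I_1}$, on $z_{I_2}$ and on the remaining tokens. Given this *joint history*, $z_{I_1}$ and $z_{I_2}$ are independent, and each has the law determined by its own edge. These facts give (a).

For (b), the next upward bit from $I_i$ has the same law given the joint history as given its own edge. So the Doob martingale of $X_i$ remains a martingale for the joint history. The two martingales never change at the same step, so their product is also a martingale. This gives $\mathbb EX_1X_2=0$.

Let $(Y_s)$ be any of these three martingales. Its terminal value and $Y_s$ have the same conditional expectation given the bits of $V_I$ up to step $s$. If step $s$ is a downward bit of $V_I$, then $Y_s=Y_{s-1}$ is a function of $z_I$ and the earlier bits of $V_I$. The new bit does not change the law of $z_I$, so it does not change this conditional expectation. ∎

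### A.3 Proof of Lemma 3

**(a)** Once a pair $(t,z)$ has been asked, either $t$ is exposed or $z_t=z$ has conditional probability zero. So each pair is asked at most once in the audits of $I$. A sweep that asks nothing leaves the conditional law unchanged. After $2K|I|$ sweeps, every unexposed $t$ therefore takes each value with conditional probability at most $H/(2K)$. This also holds initially, and downward bits preserve it. Sum over $t\in I$ and the two labels.

**(b)** Fix $I$. Let $W$ be the joint transcript of the at most $\ell+1$ edges between $I$ and the readout. Let $h$ be the number of distinct positions for which a reply $1$ appears in $W$. Then $|F_I|\le h$. The value of $W$ determines $h$ tokens, so its probability $p(W)$ satisfies
$$p(W)\le(2K)^{-h}.\tag{6}$$

Let $I'\supseteq I$ be an audited block. Let $A_{I'}$ be the number of questions asked in its audits, and let $h_{I'}\le h$ be the number answered $1$. Given the past of $V_{I'}$, each question is answered $1$ with probability above $H/(2K)$. Hence $\exp\big(A_{I'}H/(4K)-h_{I'}\big)$ has mean at most one. Put $x=12\ell$. With probability at least $1-\ell e^{-x}$,
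$$A:=\sum_{I'}A_{I'}\le4K\ell(h+x)/H .$$

We now assign a weight $Q(W)$ to each possible transcript, one bit at a time. Put $\kappa=e^2/(2K)\le1/2$.

- A bit of the original learner has weight $1/2$.
- At the first appearance in $W$ of a reply to an asked question, the reply has weight $\kappa$ if it is $1$ and $1-\kappa$ if it is $0$. This rule applies only if no reply $1$ from that leaf has appeared earlier in $W$.
- Every other bit is determined by earlier bits of $W$ and has weight $1$.

The weights $Q(W)$ sum to at most one. Thus $p(W)\ge e^{-x}Q(W)$ with probability at least $1-e^{-x}$. When both events hold, $H\ge4e^2\ell$ gives
$$p(W)\ge e^{-x}\,2^{-S(\ell+1)}\kappa^he^{-2\kappa A}\ge e^{-2x}\,2^{-S(\ell+1)}e^{h}(2K)^{-h}.$$
Comparison with (6) yields $h\le S\ell+2x\le k$.

Finally, the probability that some block of size $K$ contains some input $\ell$ times is at most $n/\ell!$. A union bound over the blocks proves (b).

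**(c)** Consider two positions in $F_{I_1}\cup F_{I_2}$ with equal inputs, and let $I'\subseteq I$ be the smallest block containing both. One lies in $F_{I'_1}$ and the other in $F_{I'_2}$. They are exposed in these children in different rounds. Charge the pair to the position exposed first.

At the end of that round, the other child is outside its own rounds. By (a) and the independence shown in A.2, each newly exposed position receives conditional expected charge at most $H|I'|/K$. By (b), each child has at most $k+1$ exposed positions in expectation. Summing $2(k+1)H|I'|/K$ over $I'\subseteq I$ proves (c). ∎

### A.4 Proof of Lemma 4

Put $\Psi_I=1$ for $|I|>K$. In Steps 1–3, let $m=|I|\le K$.

**Step 1: Construction.** Let $\mathcal V_j$ be the history of $V_I$ just before round $j$. Let $G_j$ be the multiset of tokens newly exposed in round $j$, provided all tokens exposed in $I$ by the end of that round form a regular multiset. Otherwise let $G_j$ be empty. The union $F'$ of the $G_j$ is regular, has at most $\min\{2k,m\}$ elements, and equals $F_I$ on $\mathcal E$. Define
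$$g_j=\mathbb E[\phi_{G_j}\mid\mathcal V_j]-1,\qquad\Psi_I=\prod_{j\le T}\frac{\phi_{G_j}}{1+g_j}.$$
Here $T=T(\theta)$ is the first round at which the partial product leaves $[e^{-\beta},e^\beta]$, or the last round if it never does.

Each factor lies in $[e^{-2\beta},e^{2\beta}]$, so $|\Psi_I-1|\le4\beta$. Each factor has mean one given $\mathcal V_j$. Between rounds, the Doob martingale of $\Psi_I$ is therefore the stopped partial product. Inside a round, the downward bits are determined by the past of $V_I$. Hence $\Psi_I-1\in\mathcal U_I$.

**Step 2: The normalizers.** We use the classical energy inequality. Suppose $u_j\ge0$ is $\mathcal V_j$-measurable and $\mathbb E[\sum_{i\ge j}u_i\mid\mathcal V_j]\le c$ for all $j$. Then
$$\mathbb E\Big(\sum_ju_j\Big)^2\le2\,\mathbb E\sum_ju_j\sum_{i\ge j}u_i\le2c\,\mathbb E\sum_ju_j .\tag{7}$$

Let $\nu_j$ be the conditional law of $G_j$ given $\mathcal V_j$, and let $\nu=\sum_j\nu_j$. By Lemma 3(a), we can apply (7) to $u_j=\bar\nu_j(a)$ with $c=Hm/K$. We can also apply it to $u_j=\int\operatorname{col}\,d\nu_j$ with $c=k\ell$. Together with Lemma 3(c), this gives
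$$\gamma^2\,\mathbb E\|\bar\nu\|_2^2+\gamma^4\,\mathbb E\Big(\int\operatorname{col}\,d\nu\Big)^2\le\frac{4\gamma^2Hmk}K+\gamma^2\,\mathbb E\operatorname{col}(F_I)\lesssim m\eta .\tag{8}$$

An audit has at most $n^4$ replies, so $I$ has at most $S(1+n^4)^\ell$ rounds. Every initial segment of rounds is thus a union of at most $7\ell^2$ dyadic intervals of rounds. Every round lies in at most $7\ell^2$ such intervals.

Apply Lemma 1(b) to $\sum_{j\in Z}\nu_j$ for each dyadic interval $Z$ of rounds. Intensities and collision counts are nonnegative, so their squares are superadditive over disjoint intervals. Hence (8) gives $\sum_Z\|\sum_{j\in Z}g_j\|^2\lesssim m\eta$. It follows that
$$\Xi_1:=\min\Big\{1,\ \max_i\Big|\sum_{j\le i}g_j\Big|+\sum_jg_j^2\Big\}\qquad\text{satisfies}\qquad\|\Xi_1\|^2\lesssim m\eta .$$

**Step 3: Comparison with the exposed tokens.** Let $G_Z$ be the union of the $G_j$ with $j\in Z$. The same dyadic decomposition and the bound $b_G\le\ell^{-4}$ give
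$$\max_i\Big|\sum_{j\le i}\chi_{G_j}\Big|\le\frac\beta4+\Xi_2,\qquad\Xi_2^2:=7\ell^2\sum_Z\zeta_{G_Z}^2 .$$
By Lemma 1(a), $\|\Xi_2\|^2\lesssim\gamma^2\,\mathbb E|F'|^2/K\lesssim m\eta$.

Suppose $\Xi_1,\Xi_2\le\beta/4$. Then no clipping is active in $\phi_{G_j}$ or $\phi_{F'}$. Since $|\log(1+g_j)-g_j|\le g_j^2$, the product is never stopped early, and $|\log\Psi_I-\log\phi_{F'}|\le\Xi_1$. In all other cases $|\Psi_I-\phi_{F'}|\le6\beta\le24(\Xi_1+\Xi_2)$. As $\mathbb P(\mathcal E^c)\le\eta$, we conclude that
$$\|\Psi_I-\phi_{F_I}\|^2\lesssim m\eta .\tag{9}$$

**Step 4: The errors $\Delta_I$.** Write $m=|I|$. There are four cases.

*Case $m=1$.* If the token is exposed, then $L_I=\phi_{F_I}$. Otherwise $L_I-\phi_{F_I}=\int(\phi_G-1)\,d\nu$, where $\nu$ is the conditional law of the singleton. Lemma 3(a) gives $\|\bar\nu\|_2^2\le H/K$. Now apply Lemma 1(b) and (9).

*Case $2\le m\le K$.* Let $G=(F_{I_1}\cup F_{I_2})\setminus F_I$ on $\mathcal E$, and let $G$ be empty otherwise. On $\mathcal E$,
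$$\phi_{F_{I_1}}\phi_{F_{I_2}}=\phi_{F_I}\phi_G$$
unless one of the four clippings is active. An active clipping forces the corresponding $\zeta$ to exceed $\beta/2$. By Lemma 1(a), this happens on a fraction $\lesssim\gamma^2km/K\lesssim m\eta$ of $\Theta$. Together with (9), this gives
$$\|\Delta_I\|^2\lesssim m\eta+\big\|\mathbb E[\phi_G\mid V_I]-1\big\|^2 .$$

Let $\nu$ be the law of $G$ given $V_I$. The positions of $G$ are unexposed in $I$, so $\bar\nu(a)\le Hm/K$. Also $\|\bar\nu\|_1\le2k$. Therefore $\gamma^2\|\bar\nu\|_2^2\lesssim m\eta$. By Lemma 3(c),
$$\mathbb E\Big(\gamma^2\int\operatorname{col}\,d\nu\Big)^2\le\gamma^2\,\mathbb E\operatorname{col}(G)\lesssim m\eta .$$
Lemma 1(b) completes this case.

*Case $m=2K$.* Here $\Psi_I=1$. On $\mathcal E$, each child has $|\phi_F-1|\le2(b_F+\zeta_F)$, where $F$ is its exposed set and $|F|\le\min\{k,K\}$. Lemma 1(a) and (9) give $\|\Psi_{I_i}-1\|^2\lesssim\gamma^2S=K\eta$. Hence $\|\Delta_I\|^2\lesssim m\eta$.

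*Case $m>2K$.* Here $\Delta_I=0$. ∎

## Appendix B. Proofs of the Estimation Lemmas

### B.1 Proof of Lemma 5

Work with rounded tokens. With probability $1-O(1/n)$, all of them satisfy $|y-f(x)|\le\tau$. Assume this event.

Maintain a set $\mathcal H'\subset\mathcal H$, initially $\mathcal H$. Let $g(x)$ be the $\lceil|\mathcal H'|/2\rceil$-th smallest of the values $h(x)$, $h\in\mathcal H'$. Order statistics preserve the uniform bound and the Hölder constant.

When a token has $|y-g(x)|>\tau$, store it and delete every $h$ with $|y-h(x)|>\tau$. This removes at least half of $\mathcal H'$ and keeps $f$. So at most $\log_2|\mathcal H|$ tokens are stored, and they determine $\mathcal H'$. Outside the assumed event, return $g=0$ if this limit would be exceeded or $\mathcal H'$ becomes empty.

Stop when $m=\lfloor n/(2\log_2|\mathcal H|+2)\rfloor$ consecutive tokens pass without being stored. This happens within $n/2$ tokens. Any input with $|g(x)-f(x)|>3\tau$ causes its token to be stored. If the set of such inputs has mass above $2\log n/m$, then $m$ fresh inputs avoid it with probability at most $n^{-2}$. A union bound over the successive values of $g$ proves the lemma. ∎

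### B.2 Proof of Lemma 6

Accept $h$ if, for every $h'$ for which $e_{hh'}$ is defined, more than half of the computed group averages lie within $13\tau/\sqrt w$ of $\langle r_h,e_{hh'}\rangle$. Output any accepted $h$.

The variable $\bar y\,e_{fh'}(x)$ has mean $\langle r_f,e_{fh'}\rangle$ and variance at most $16\tau^2$. By Chebyshev's inequality, an exact group average deviates by more than $12\tau/\sqrt w$ with probability at most $1/9$. By Hoeffding's inequality, $f$ is accepted with probability at least $1-|\mathcal H|e^{-J/4}\ge1-1/n$.

Suppose $f$ and $h$ are both accepted and $e_{fh}$ is defined. Then one group average is close to both predicted means, so
$$\|P_U(r_f-r_h)\|=\langle r_f-r_h,e_{fh}\rangle\le26\tau/\sqrt w .$$
This contradicts the condition under which $e_{fh}$ is defined. ∎
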